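# How far strong monotonicity can be weakened in iterative methods for constrained convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tian and Huang solved a variational inequality over the minimizers of a smooth convex function by a regularized gradient-projection iteration, assuming that its operator $F$ is Lipschitz and strongly monotone. We ask what any first-order method can do without strong monotonicity. Let the Hilbert space be separable and of dimension at least three. Let $F$ be Lipschitz and either pseudomonotone, or continuously differentiable with a weakly closed zero set. We prove that a method converging strongly on all solvable problems with bounded constraints exists if and only if, locally and away from its zeros, $F$ is strictly pseudomonotone and of class $(S)_+$. Otherwise no randomized method has worst-case success probability above $1/2$, and this constant is attained for some $F$. For monotone $F$, if any such method exists, then the Tian–Huang iteration with one fixed parameter schedule is one. For nonzero linear $F$, strong monotonicity is necessary. A nondifferentiable example shows that the characterization does not extend to all Lipschitz operators.

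**MSC:** 47H05; 47J25; 65K15; 90C60

**Keywords:** constrained convex minimization; variational inequality; pseudomonotone operator; hybrid steepest descent; oracle lower bound

## 1 Introduction

Throughout, $H$ is a separable real Hilbert space, $P_K$ is the metric projection onto a closed convex set $K$, and $\mathbb B(x,r)$ is a closed ball. We work with a $k$-Lipschitz operator $F:H\to H$ and the following notions.

- $F$ is monotone if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y$. It is $\eta$-strongly monotone, $\eta>0$, if this quantity is at least $\eta\|x-y\|^2$.
- $F$ is pseudomonotone on $K$ if, for $x,y\in K$, the inequality $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$. Monotone operators have this property.
- $F$ is strictly pseudomonotone on $K$ if, for distinct $x,y\in K$, the inequality $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle>0$.

Let $C\subset H$ be nonempty, closed and convex, and let $f:H\to\mathbb R$ be convex with $L$-Lipschitz gradient. Put $S=\operatorname{argmin}_Cf$ and

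$$\operatorname{Sol}(K)=\{x\in K:\langle Fx,z-x\rangle\ge0\text{ for all }z\in K\}.$$

The task is to find a point of $\operatorname{Sol}(S)$. Building on Yamada's hybrid steepest descent method [2], Tian and Huang [1] studied the iteration

$$x_{n+1}=P_C(I-s_n\mu F)T_{\lambda_n}x_n,\qquad x_0\in C,\tag{1.1}$$

where $0<\gamma<2/L$ and

$$G_\lambda=P_C(I-\gamma\nabla f-\gamma\lambda I),\qquad T_\lambda=I-\rho_\lambda(I-G_\lambda),\qquad \rho_\lambda=\frac4{2+\gamma(L+\lambda)}.$$

Since $T_\lambda$ may leave $C$, we take the data to be defined on all of $H$.

**Theorem 1.1** [1] *Let $S\neq\emptyset$, let $F$ be $\eta$-strongly monotone, and let $0<\mu<2\eta/k^2$. Suppose that $s_n\in(0,1)$, $s_n\to0$, $\sum s_n=\infty$, $\lambda_n=o(s_n)$, and both sequences have bounded variation. Then (1.1) converges strongly to the unique point of $\operatorname{Sol}(S)$.*

Less is known without strong monotonicity. In finite dimension and under boundedness assumptions, the distance to $\operatorname{Sol}(S)$ can be driven to zero for paramonotone operators and for gradients of convex functions [3, 4]. Weak convergence to a solution has been proved under growth conditions on $f$ [5, 6]; see also [7] for averaged iterates. On the negative side, Zhang, Chen, Xu and Zhang [8] showed that zero-respecting methods can be stalled for any prescribed number of steps. Their instance depends on that number, so it excludes uniform rates but not convergence.

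This paper identifies the obstructions to convergence itself, for a fixed and fully known $F$. Let $Z=F^{-1}(0)$, and consider two conditions.

- **(F1)** For each $x\notin Z$ there is $r>0$ such that $F$ is strictly pseudomonotone on $\mathbb B(x,r)$.
- **(F2)** For each $x\notin Z$ there is $r>0$ such that $u_n\in\mathbb B(x,r)$, $u_n\rightharpoonup x$ and $\limsup\langle Fu_n,u_n-x\rangle\le0$ together imply $u_n\to x$.

Condition (F2) is a local form of Browder's condition $(S)_+$ and is automatic in finite dimension.

Suppose that $\dim H\ge3$ and that $F$ is either pseudomonotone, or $C^1$ with $Z$ weakly closed. We prove that, for bounded constraint sets, a weakly convergent first-order method exists exactly under (F1), and a strongly convergent one exactly under (F1) and (F2) (Corollary 3.4). In $\mathbb R^d$, $d\ge3$, this classifies all Lipschitz $C^1$ operators, with no monotonicity assumed. For monotone $F$, the iteration (1.1) reaches this limit (Theorem 3.6). Its parameter $\lambda_n$, which may be set to zero in Theorem 1.1, then becomes essential.

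Strict pseudomonotonicity is known to be tied to uniqueness of solutions [9]. Our methods, however, may converge to any solution they like, and nonuniqueness alone is no obstruction (Example 3.8). The lower bound combines a resisting oracle in the sense of Nemirovski and Yudin [10] with Gold's idea of forcing infinitely many changes of guess [11]. The analysis of (1.1) follows the iterative regularization principle of Bakushinskii and Polyak [12].

## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence.

**Lemma 2.1** [13, 14]

(i) *$P_K$ is firmly nonexpansive, and $\langle x-P_Kx,z-P_Kx\rangle\le0$ for $z\in K$.*

(ii) *$\|\nabla f(x)-\nabla f(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle$. The map $G_0$ is nonexpansive, and its fixed point set is $S$.*

(iii) *If $u_n\rightharpoonup u$ and $u_n-G_0u_n\to0$, then $u\in S$.*

(iv) *If $a_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $a_{n+1}\le(1-\alpha_n)a_n+o(\alpha_n)$, then $a_n\to0$.*

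**Lemma 2.2** *Let $K$ be nonempty, closed and convex.*

(i) *(Minty) If $x\in K$ and $\langle Fv,v-x\rangle\ge0$ for all $v\in K$, then $x\in\operatorname{Sol}(K)$. If $F$ is pseudomonotone on $K$, the converse holds, and $\operatorname{Sol}(K)$ is closed and convex.*

(ii) *If $K$ is bounded, and either $K$ is finite-dimensional or $F$ is pseudomonotone on $K$, then $\operatorname{Sol}(K)\ne\emptyset$.*

(iii) *If (F1) holds and $K\cap Z=\emptyset$, then $F$ is strictly pseudomonotone on $K$, so $\operatorname{Sol}(K)$ has at most one point.*

*Proof* For (i), take $v=x+t(z-x)$ and let $t\downarrow0$. The converse is the definition of pseudomonotonicity.

The finite-dimensional case of (ii) is the Hartman–Stampacchia theorem [15]. In the other case, applying it to polytopes shows that the weakly compact sets $\{x\in K:\langle Fv,v-x\rangle\ge0\}$, $v\in K$, have the finite intersection property. Now use (i).

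For (iii), divide a segment $[x,y]\subset K$ into finitely many pieces, each inside a ball given by (F1), and apply the definition to the pieces in order. □

The next criterion is due to Crouzeix and Ferland [16] in finite dimension.

**Lemma 2.3** *Let $F$ be $C^1$ on an open convex set $U$, and suppose that $\langle Fx,w\rangle>0$ on $U$ for some fixed $w$. If $\langle F'(x)v,v\rangle\ge0$ whenever $x\in U$ and $\langle Fx,v\rangle=0$, then $F$ is pseudomonotone on $U$.*

*Proof* For $x,y\in U$ put $v=y-x$, $x_t=x+tv$ and $g(t)=\langle Fx_t,v\rangle$. The vector $v_t=v-g(t)w/\langle Fx_t,w\rangle$ is orthogonal to $Fx_t$. Hence, for some constant $M$,

$$0\le\langle F'(x_t)v_t,v_t\rangle\le g'(t)+M|g(t)|,\qquad 0\le t\le1.$$

Thus $e^{-Mt}g(t)$ is nondecreasing wherever $g<0$. So $g(0)\ge0$ implies $g(1)\ge0$. □

We also need an elementary case of the selection theory of Jayne and Rogers [17].

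**Lemma 2.4** *One can choose a point $\sigma(A)\in A$ in every nonempty weakly compact set $A\subset H$ so that $\sigma(A_n)\to\sigma(\bigcap_nA_n)$ for every decreasing sequence of such sets.*

*Proof* Fix a dense sequence $(d_i)$ in $H$. Recursively, let $B_l$ be the first ball $\mathbb B(d_i,2^{-l})$ that meets $A\cap B_1\cap\dots\cap B_{l-1}$. Let $\sigma(A)$ be the single point of $A\cap\bigcap_lB_l$.

If $A_n\downarrow A$, a weakly closed set that misses $A$ also misses $A_n$ for large $n$. By induction on $l$, the first $l$ balls chosen for $A_n$ eventually agree with those chosen for $A$. From then on $\|\sigma(A_n)-\sigma(A)\|\le2^{1-l}$. □

**Definition 2.5** A *method* knows $F$ and $C$. At step $t$ it chooses any point of $H$, receives the exact value and gradient of $f$ there, and outputs $x_t\in H$. In a deterministic method, queries and outputs are arbitrary functions of the answers received so far. In a randomized method, they are measurable functions of these answers and of a random seed. Several queries per output are covered by repeating outputs.

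We call $F$ *strongly tractable* if, for every bounded $C$, some deterministic method converges strongly to a point of $\operatorname{Sol}(S)$ for every convex $f$ with $1$-Lipschitz gradient and $\operatorname{Sol}(S)\ne\emptyset$. *Weak tractability* is defined in the same way with weak convergence.

## 3 Main results

The hard objectives have the form

$$f_Q(x)=\tfrac12\operatorname{dist}((x,0),Q)^2,\tag{3.1}$$

where $Q\subset H\times\mathbb R$ is nonempty, closed and convex. They are convex with $1$-Lipschitz gradient. In the lower bounds we let the method query $P_Q$ anywhere in $H\times\mathbb R$. This only helps it, because $P_Q(x,0)$ determines $f_Q(x)$ and $\nabla f_Q(x)$.

Let $J$ be a nondegenerate compact interval and $N\ge2$. Consider nonempty closed convex sets $K_j(h)$, for $j\ge1$ and $h\in J$, all contained in $C=\mathbb B(0,R)$. For a closed interval $I\subset J$, put

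$$D(j,I)=\overline{\operatorname{conv}}\bigcup_{h\in I}K_j(h).$$

We call the family an *$N$-trap* if there are $\delta>0$ and a closed set $E$, possibly empty, such that:

- **(T1)** $E\subset K_{j+1}(h)\subset K_j(h)$, and each map $h\mapsto K_j(h)$ is continuous in the Hausdorff metric.
- **(T2)** $D(1,I)\cap D(1,I')\subset E$ whenever $I$ and $I'$ are disjoint.
- **(T3)** $\operatorname{Sol}(K_j(h))$ is a single point $p_j(h)$, and $\|p_i(h)-p_j(h')\|\ge\delta$ for $0<|i-j|<N$ and all $h,h'$.

Increasing $j$ moves the solution, while the parameter $h$ keeps the minimizers away from the queries.

**Proposition 3.1** *Suppose that an $N$-trap exists, and let $\pi>N/(2N-1)$. For every method, deterministic or randomized, there is an objective (3.1) with $\emptyset\ne S\subset D(1,J)$ on which the probability of strong convergence to a point of $\operatorname{Sol}(S)$ is less than $\pi$.*

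*Proof* For a deterministic method, use a one-point probability space. Fix $\nu>0$.

*Step 1: a simulated run.* A *schedule* is a nondecreasing sequence $(j_t)$ of positive integers. Given a schedule, we construct nonrandom intervals $J=I_0\supset I_1\supset\cdots$, nonrandom numbers $1=\varepsilon_1\ge\varepsilon_2\ge\dots>0$, and answers to the queries.

At step $t$, the seed and the earlier answers determine a query $(q_t,\alpha_t)\in H\times\mathbb R$. Choose a nondegenerate closed interval $I_t\subset I_{t-1}$, at most half as long, with

$$\mathbb P\big(q_t\in D(1,I_t)\setminus E\big)\le\nu2^{-t-1}.\tag{3.2}$$

This is possible because, by (T2), disjoint intervals give disjoint events. Put

$$D_t=D(j_t,I_t),\qquad \phi_t=\max_{i\le t}\varepsilon_i\operatorname{dist}(\cdot,D_i)^2,$$

and answer with $(y_t,\tau_t)=P_{\operatorname{epi}\phi_t}(q_t,\alpha_t)$. Then choose $\varepsilon_{t+1}\le\varepsilon_t$ so small that

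$$\mathbb P\big(0<\phi_t(y_t)<\varepsilon_{t+1}(\|y_t\|+R)^2\big)\le\nu2^{-t-1}.\tag{3.3}$$

We always take the first admissible rational interval and rational number in fixed enumerations. The first $t$ steps then depend on the schedule only through $j_1,\dots,j_t$.

*Step 2: the run is usually genuine.* Let $\phi=\sup_t\phi_t$ and $Q=\operatorname{epi}\phi$. The sets $D_t$ decrease and are weakly compact. Hence the minimizers of $f_Q$ on $C$ form the nonempty set $S=\{\phi=0\}=\bigcap_tD_t$.

The events in (3.2) and (3.3) have total probability at most $\nu$. We claim that outside them $\phi(y_t)=\phi_t(y_t)$ for all $t$.

If $\phi_t(y_t)>0$, then for $i>t$ we have $\varepsilon_i\operatorname{dist}(y_t,D_i)^2\le\varepsilon_{t+1}(\|y_t\|+R)^2\le\phi_t(y_t)$, as required.

If $\phi_t(y_t)=0$, then $y_t\in D_t$ and $\phi_t(y_t+u)\le\|u\|^2$. Thus $(y_t+u,\tau_t+\|u\|^2)\in\operatorname{epi}\phi_t$, and Lemma 2.1(i) gives

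$$\langle q_t-y_t,u\rangle+(\alpha_t-\tau_t)\|u\|^2\le0\quad\text{for all }u\in H.$$

Therefore $q_t=y_t\in D(1,I_t)$. It follows that $y_t\in E\subset S$, so $\phi(y_t)=0$. The claim is proved.

By the claim, $(y_t,\tau_t)\in Q\subset\operatorname{epi}\phi_t$, so this point is also $P_Q(q_t,\alpha_t)$. With probability at least $1-\nu$, the entire simulated run is therefore the true run on $f_Q$.

*Step 3: choosing the schedule.* Suppose that the method succeeds with probability at least $\pi$ on every objective allowed in the statement. Let $V_j$ be the open $\delta/3$-neighborhood of $\{p_j(h):h\in J\}$. We construct times $0=t_0<t_1<\cdots$ and set $j_t=j$ for $t_{j-1}<t\le t_j$.

Given the schedule up to $t_{j-1}$, continue it provisionally with the constant value $j$. By (T1), the resulting set $S$ is $K_j(h)$, where $\{h\}=\bigcap_tI_t$. So the simulated outputs converge to $p_j(h)$ with probability at least $\pi-\nu$. Choose $t_j>t_{j-1}$ so that the event $A_j=\{x_{t_j}\in V_j\}$ has probability at least $\pi-2\nu$. Changing the schedule after $t_j$ does not affect $A_j$.

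For the final schedule, the simulated outputs converge with some probability $g\ge\pi-\nu$. When they converge, (T3) shows that at most one of $A_{j+1},\dots,A_{j+N}$ occurs for each large $j$. The reverse Fatou lemma, applied to the sum of these $N$ indicators, gives

$$N(\pi-2\nu)\le g+N(1-g)\le N-(N-1)(\pi-\nu).$$

Letting $\nu\downarrow0$ yields $\pi\le N/(2N-1)$, a contradiction. □

We now show that a violation of (F1) or (F2) produces traps.

**Theorem 3.2** *Let $\dim H\ge3$, and let the Lipschitz operator $F$ be pseudomonotone on $H$ or of class $C^1$. Suppose that (F1) or (F2) fails. Then there is a closed ball $C$ with the following property. For every method and every $\pi>1/2$, there is an objective (3.1) with $\operatorname{Sol}(S)\neq\emptyset$ on which the probability of strong convergence to a point of $\operatorname{Sol}(S)$ is less than $\pi$. If (F1) fails, the same holds for weak convergence.*

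*Proof* We first show that one of three situations occurs at some point $x\notin Z$.

(A) $F$ is $C^1$, and some unit vector $v$ satisfies $\langle Fx,v\rangle=0$ and $\langle F'(x)v,v\rangle<0$.

(B) $F$ is pseudomonotone near $x$, and for some $u\ne0$ we have $\langle F(x+tu),u\rangle=0$ for all $t\in[0,1]$.

(C) $F$ is pseudomonotone near $x$, and (F2) fails at $x$.

If (F1) holds, then (C) occurs. If (F1) fails at $x_0$, take an open ball $U$ about $x_0$ on which $\langle F(\cdot),Fx_0\rangle>0$. If $F$ is not pseudomonotone on $U$, then it is $C^1$, and Lemma 2.3 gives (A). Otherwise there are distinct $x,y\in U$ with $\langle Fx,y-x\rangle\ge0\ge\langle Fy,y-x\rangle$. Pseudomonotonicity, applied from both ends, shows that $\langle Fz,y-x\rangle$ is both nonnegative and nonpositive for $z$ between $x$ and $y$. By continuity, this gives (B).

Translate and rescale so that $x=0$ and $w=F0$ is a unit vector. In each case we choose $r>0$ independently of $N$, and construct an $N$-trap in $C=\mathbb B(0,2r)$ for every $N\geq2$. Put

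$$a_j=2^{-j-1}r,\qquad \omega_j=(j\bmod N)/N.$$

*Case (A).* Choose a unit vector $e\perp v,w$, and use coordinates $z=\xi v-\zeta w+he$. Near the origin, the function

$$m(\xi,\zeta,h)=\frac{\langle Fz,v\rangle}{\langle Fz,w\rangle}$$

is $C^1$, with $m(0)=0$ and $m_\xi(0)=\langle F'(0)v,v\rangle=:-2b<0$. Let $M=1+|m_\zeta(0)|$. Choose $r\le1/(4M)$ so small that on $[-r,r]^3$

$$\langle Fz,w\rangle>0,\qquad m_\xi\le-b,\qquad |m_\zeta|\le M,\qquad |m|+r^2\le\min\{1/2,b/M\}.$$

For $h\in J=[0,r]$, let $\psi=\psi_{j,h}$ solve

$$\psi'(\xi)=m(\xi,\psi(\xi),h)-a_j(\xi-r\omega_j),\qquad\psi(0)=a_j.\tag{3.4}$$

Inside the cube, $|\psi'|\le\min\{1/2,b/M\}$. So $\psi$ exists on $[-r,r]$ and $|\psi|\le3r/4$. Moreover $\psi''=m_\xi+m_\zeta\psi'-a_j<0$. Thus

$$K_j(h)=\{\xi v-\zeta w+he:\ |\xi|\le r,\ -r\le\zeta\le\psi_{j,h}(\xi)\}$$

is compact and convex. It depends continuously on $h$, because the solution of (3.4) does.

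To check nesting, let $\Delta=\psi_{j,h}-\psi_{j+1,h}$ and $\Theta=\max|\Delta-a_j/2|$. We have $\Delta(0)=a_j/2$ and $|\Delta'|\le M|\Delta|+3ra_j$. Since $r\le Mr\le1/4$,

$$\Theta\le\tfrac14(\Theta+a_j/2)+\tfrac3{16}a_j.$$

Hence $\Theta\le5a_j/12$, and so $\Delta>0$. This proves (T1) with $E=\emptyset$. Condition (T2) holds because $D(1,I)\subset\{z:\langle z,e\rangle\in I\}$.

For $z,\tilde z\in K_j(h)$ we have

$$\langle Fz,\tilde z-z\rangle=\langle Fz,w\rangle\big[m(\xi,\zeta,h)(\tilde\xi-\xi)-(\tilde\zeta-\zeta)\big].$$

So $z$ is a solution exactly when $\zeta=\psi(\xi)$ and $m(\xi,\zeta,h)$ is a supergradient at $\xi$ of $\psi$ on $[-r,r]$. At $\xi=-r$ this would require $m\ge\psi'$, and at $\xi=r$ it would require $m\le\psi'$. Both contradict (3.4). At interior points it means $\xi=r\omega_j$. Thus (T3) holds with $\delta=r/N$.

*Cases (B) and (C).* Choose $r$ so that $kr\le1/10$ and $F$ is pseudomonotone on $\mathbb B(0,r)$. We find a unit vector $e\perp w$, a number $\delta>0$ and vectors $v_j\in\mathbb B(0,r/2)\cap\{w,e\}^\perp$ such that

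$$\langle Fv_j,v_i-v_j\rangle\ge-a_j/8\quad(i>j),\qquad \|v_i-v_j\|\ge\delta\quad(0<|i-j|<N).\tag{3.5}$$

In case (B), shorten $u$ so that $\|u\|\le r/2$, choose $e\perp u,w$, and put $v_j=\omega_ju$.

In case (C), choose any unit vector $e\perp w$. There is a weakly null sequence $(u_n)$ in $\mathbb B(0,r/2)$ with $\inf\|u_n\|>0$ and $\limsup\langle Fu_n,u_n\rangle\le0$. Projecting onto $\{w,e\}^\perp$ changes $u_n$ by $o(1)$ in norm, so we may assume $u_n\perp w,e$. Fix $0<\delta<\inf\|u_n\|$. By weak convergence, we can recursively extract a subsequence $(v_j)$ with

$$\langle Fv_j,v_j\rangle\le a_j/16,\qquad|\langle Fv_j,v_i\rangle|\le a_j/16,\qquad\|v_i-v_j\|\ge\delta\qquad(i>j).$$

This gives (3.5).

For $h\in J=[0,1]$, define

$$p_j(h)=v_j-a_j(w+he),\qquad K_j(h)=\overline{\operatorname{conv}}\{p_i(h):i\ge j\}\subset\mathbb B(0,r).$$

Since $\sqrt2\,kr\le1/7$, for $i>j$ we have

$$\begin{aligned}\langle Fp_j,p_i-p_j\rangle&=\langle Fp_j,v_i-v_j\rangle+(a_j-a_i)\langle Fp_j,w+he\rangle\\&\ge-\frac{a_j}8-\frac{a_j}7+\frac{a_j}2\cdot\frac67\ \ge\ \frac{a_j}8.\end{aligned}$$

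The convex hull of two weakly compact convex sets is closed, so $K_j=\operatorname{conv}(\{p_j\}\cup K_{j+1})$. It follows that $\langle Fp_j,z-p_j\rangle>0$ for all $z\in K_j\setminus\{p_j\}$. Thus $p_j$ is a solution, and pseudomonotonicity excludes any other. Orthogonality gives $\|p_i(h)-p_j(h')\|\ge\|v_i-v_j\|$, which proves (T3).

Let $E_j=\overline{\operatorname{conv}}\{v_i:i\ge j\}$ and $E=\bigcap_jE_j$. Both $E_j$ and $D(j,I)$ decrease in $j$, and their Hausdorff distance is at most $\sqrt2a_j$. Hence $\bigcap_jD(j,I)=E$ for every $I$, including one-point intervals. Together with $\|p_i(h)-p_i(h')\|\le a_1|h-h'|$, this proves (T1).

Every $z\in D(1,I)$ satisfies $\langle z,w\rangle\le0$ and $\langle z,e\rangle\in\langle z,w\rangle I$. If also $z\in D(1,I')$ with $I\cap I'=\emptyset$, then $\langle z,w\rangle=0$. Now $D(j,I)=\operatorname{conv}(p_j(I)\cup D(j+1,I))$ and $\langle p_j(h),w\rangle<0$. By induction, $z\in D(j,I)$ for all $j$, so $z\in E$. This proves (T2).

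*Conclusion.* Apply Proposition 3.1 with $N/(2N-1)<\pi$. The resulting problem has a solution by Lemma 2.2(ii). In cases (A) and (B), the trap lies in a three-dimensional subspace. Projecting the outputs onto that subspace turns weak convergence to a solution into strong convergence, which gives the last assertion. □

These are the only obstructions when the zero set is weakly closed. The method in the next proof establishes existence and is not meant for computation.

**Theorem 3.3** *Let $F$ be Lipschitz with $Z$ weakly closed. Under (F1), $F$ is weakly tractable. Under (F1) and (F2), it is strongly tractable.*

*Proof* Let $(c_i)$ be dense in the bounded set $C$. After $n$ queries we know the closed convex set

$$C_n=\{z\in C:\|z-G_0c_i\|\le\|z-c_i\|,\ i\le n\},$$

whose cuts are those of the hybrid projection method [18]. It contains $S$. By density, any $z\in\bigcap_nC_n$ satisfies $\|z-G_0z\|\le0$. Thus $C_n\downarrow S$.

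If $C_n\cap Z\ne\emptyset$, output $x_n=\sigma(C_n\cap Z)$. Otherwise output the unique point of $\operatorname{Sol}(C_n)$, which is provided by Lemma 2.2.

If $S\cap Z\ne\emptyset$, then $x_n\to\sigma(S\cap Z)\in\operatorname{Sol}(S)$ by Lemma 2.4.

Otherwise, weak compactness gives $C_n\cap Z=\emptyset$ for large $n$, and $\operatorname{Sol}(S)$ is a single point $x^*$. For such $n$, pseudomonotonicity gives

$$\langle Fv,v-x_n\rangle\ge0\qquad(v\in C_n).\tag{3.6}$$

Every weak cluster point of $(x_n)$ lies in $S$ and is a solution by Lemma 2.2(i). Hence $x_n\rightharpoonup x^*$.

Under (F2), fix $t\in(0,1)$ so small that $u_n=x^*+t(x_n-x^*)$ stays in the ball given by (F2) at $x^*$. Taking $v=u_n$ in (3.6) yields $\langle Fu_n,u_n-x^*\rangle\le0$. So $u_n\to x^*$, and therefore $x_n\to x^*$. □

**Corollary 3.4** *Let $\dim H\ge3$. Let $F$ be Lipschitz and either pseudomonotone on $H$, or $C^1$ with $Z$ weakly closed. Then $F$ is weakly tractable if and only if (F1) holds, and strongly tractable if and only if (F1) and (F2) hold.*

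*Proof* In the pseudomonotone case, $Z=\operatorname{Sol}(H)$ is closed and convex, hence weakly closed. Combine Theorems 3.2 and 3.3. □

For nonzero linear operators, the hypothesis of Theorem 1.1 cannot be weakened at all.

**Corollary 3.5** *Let $\dim H\ge3$, and let $F\ne0$ be bounded and linear. Then $F$ is weakly tractable if and only if $\langle Fv,v\rangle>0$ for all $v\ne0$. It is strongly tractable if and only if it is strongly monotone.*

*Proof* The first condition implies (F1), and strong monotonicity implies (F1) and (F2).

Conversely, assume (F1). If $Fx\ne0$, $v\ne0$ and $\langle Fx,v\rangle=0$, then comparing $x$ with $x+tv$ gives $\langle Fv,v\rangle>0$. The range of $F$ therefore cannot be a line, as one sees by taking $v$ orthogonal to it. So every $v\neq0$ is orthogonal to some nonzero $Fx$, and $\langle Fv,v\rangle>0$.

If such an $F$ is not strongly monotone, take unit vectors $u_n$ with $\langle Fu_n,u_n\rangle\to0$. The quadratic form is convex and hence weakly lower semicontinuous, so $u_n\rightharpoonup0$. The sequences $x+ru_n$ then violate (F2). □

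We return to the iteration (1.1). We assume that $s_n,\lambda_n>0$ and

$$\lambda_n=o(s_n),\quad s_n^2=o(\lambda_n),\quad\sum\lambda_n=\infty,\quad|s_{n+1}-s_n|+|\lambda_{n+1}-\lambda_n|=o(\lambda_n^2).\tag{3.7}$$

These conditions force $s_n\to0$. The choice $s_n=(n+2)^{-1/2}$, $\lambda_n=(n+2)^{-2/3}$ satisfies both (3.7) and the conditions on these sequences in Theorem 1.1.

**Theorem 3.6** *Let $F$ be monotone and Lipschitz, let $\mu>0$, and assume (3.7). The set $C$ may be unbounded. Suppose that $\operatorname{Sol}(S)\ne\emptyset$, and let $x^*$ be its element of least norm. The sequence (1.1) has the following properties.*

(a) *If $Fx^*=0$, then $x_n\to x^*$.*

(b) *If $\operatorname{Sol}(S)=\{x^*\}$, then $x_n\rightharpoonup x^*$ when $C$ is bounded, and $x_n\to x^*$ when (F2) holds.*

*Under (F1), one of these two cases always occurs. Consequently, if $\dim H\ge3$ and $F$ is strongly tractable, then (1.1) converges strongly on every solvable problem.*

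*Proof* Replacing $F$ by $\mu F$, we take $\mu=1$. Write $R_\lambda=I-G_\lambda$, $\beta=\gamma L$ and $\kappa=\beta(2-\beta)/(4(2+\beta))$. For $0\le\gamma\lambda\le\kappa$ we have $1\le\rho_\lambda\le2$ and $2-\beta/2-\rho_\lambda\ge2\kappa$. This slack reflects the averaging constant of Ogura and Yamada [19].

*Step 1: two estimates for $T_\lambda$.* For $x,y\in H$ and $\lambda'\in\{0,\lambda\}$, put

$$d=x-y,\quad p=R_\lambda x-R_{\lambda'}y,\quad g=\gamma(\nabla f(x)-\nabla f(y)),\quad b=\gamma(\lambda x-\lambda'y).$$

Firm nonexpansiveness of $P_C$ gives $\langle p-g-b,d-p\rangle\ge0$. Lemma 2.1(ii) gives

$$\langle g,d-p\rangle\ge\|g\|^2/\beta-\|g\|\|p\|\ge-\beta\|p\|^2/4.$$

Hence $\langle p,d\rangle\ge(1-\beta/4)\|p\|^2+\langle b,d-p\rangle$. Using $2\langle b,p\rangle\le\kappa\|p\|^2+\|b\|^2/\kappa$, we obtain

$$\|d-\rho_\lambda p\|^2\le\|d\|^2-\rho_\lambda\big(\kappa\|p\|^2+2\langle b,d\rangle-\|b\|^2/\kappa\big).$$

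Take first $\lambda'=\lambda$, and then $\lambda'=0$ with $y=v\in S$. This gives

$$\|T_\lambda x-T_\lambda y\|^2\le(1-\gamma\lambda)\|x-y\|^2,\tag{3.8}$$

$$\|T_\lambda x-v\|^2\le\|x-v\|^2-\kappa\|R_\lambda x\|^2-\rho_\lambda\gamma\lambda(\|x\|^2-\|v\|^2)+\frac{2\gamma^2\lambda^2}\kappa\|x\|^2.\tag{3.9}$$

*Step 2: the implicit scheme.* By monotonicity, $I-s_nF$ is $\sqrt{1+k^2s_n^2}$-Lipschitz. By (3.7) and (3.8), for large $n$ the map $W_n=P_C(I-s_nF)T_{\lambda_n}$ is a contraction with constant $1-\gamma\lambda_n/4$. Let $z_n$ be its fixed point and $y_n=T_{\lambda_n}z_n$. Both $\|y_n\|$ and $\|Fy_n\|$ are $O(1+\|z_n\|)$.

For $v\in S$, expand $\|z_n-v\|^2\le\|y_n-v-s_nFy_n\|^2$ and use (3.9). For a constant $M$, we get

$$\kappa\|R_{\lambda_n}z_n\|^2+2s_n\langle Fy_n,y_n-v\rangle+\rho_{\lambda_n}\gamma\lambda_n(\|z_n\|^2-\|v\|^2)\le Ms_n^2(1+\|z_n\|^2).\tag{3.10}$$

Eventually $Ms_n^2\le\gamma\lambda_n/2$, and then

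$$\kappa\|R_{\lambda_n}z_n\|^2+2s_n\langle Fy_n,y_n-v\rangle+\tfrac12\gamma\lambda_n\|z_n\|^2\le2\gamma\lambda_n(1+\|v\|^2).\tag{3.11}$$

Dividing by $s_n$ shows that

$$\limsup_n\langle Fy_n,y_n-v\rangle\le0\qquad(v\in S).\tag{3.12}$$

Also $\langle Fy_n,y_n-v\rangle\ge\langle Fv,y_n-v\rangle\ge-M_v(1+\|z_n\|)$ for a constant $M_v$. Young's inequality in (3.11) now gives

$$\kappa\|R_{\lambda_n}z_n\|^2+\tfrac14\gamma\lambda_n\|z_n\|^2=O(s_n+s_n^2/\lambda_n)\to0.$$

Therefore $y_n-z_n\to0$ and $\|R_0z_n\|\le\|R_{\lambda_n}z_n\|+\gamma\lambda_n\|z_n\|\to0$. It follows that $\epsilon_n:=\|R_0y_n\|\to0$.

*Step 3: truncation.* Fix $r>0$. Let $u_n=x^*+t_n(y_n-x^*)$ be the projection of $y_n$ onto $\mathbb B(x^*,r)$, and put $\ell_n=\|y_n-x^*\|$. Nonexpansiveness gives $\|G_0u_n-x^*\|\le t_n\ell_n\le r$ and $\|G_0u_n-y_n\|\le(1-t_n)\ell_n+\epsilon_n$. Thus

$$\begin{aligned}\|G_0u_n-u_n\|^2&=(1-t_n)\|G_0u_n-x^*\|^2+t_n\|G_0u_n-y_n\|^2-t_n(1-t_n)\ell_n^2\\&\le2r\epsilon_n+\epsilon_n^2\to0.\end{aligned}$$

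For $v\in S$ we have $\langle Fv,x^*-v\rangle\le0$. Together with (3.12) and monotonicity, this gives $\limsup\langle Fv,u_n-v\rangle\le0$. By Lemmas 2.1(iii) and 2.2(i), every weak cluster point of $(u_n)$ belongs to $\operatorname{Sol}(S)$.

*Step 4: convergence of $z_n$.* In case (a), $\langle Fy_n,y_n-x^*\rangle\ge0$, so (3.10) gives $\limsup\|z_n\|\le\|x^*\|$. For large $r$ we then have $u_n=y_n$. Every weak cluster point of $(z_n)$ is thus a solution of norm at most $\|x^*\|$. Hence $z_n\rightharpoonup x^*$, and the bound on the norms gives $z_n\to x^*$.

In case (b) we may assume $Fx^*\ne0$. Step 3 gives $u_n\rightharpoonup x^*$ for every $r$. If $C$ is bounded, a large $r$ gives $z_n\rightharpoonup x^*$. If (F2) holds, take the radius it provides at $x^*$. By monotonicity,

$$\langle Fu_n,u_n-x^*\rangle\le t_n\langle Fy_n,y_n-x^*\rangle,$$

so (3.12) and (F2) give $u_n\to x^*$. Then $u_n=y_n$ eventually, and $z_n\to x^*$.

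*Step 5: the explicit scheme.* In all these cases $(z_n)$ is bounded. On bounded sets, $\|W_{n+1}z-W_nz\|=O(|s_{n+1}-s_n|+|\lambda_{n+1}-\lambda_n|)$ uniformly. Therefore

$$\|z_{n+1}-z_n\|\le\frac4{\gamma\lambda_n}\|W_{n+1}z_{n+1}-W_nz_{n+1}\|=o(\lambda_n).$$

It follows that $\|x_{n+1}-z_{n+1}\|\le(1-\gamma\lambda_n/4)\|x_n-z_n\|+o(\lambda_n)$. By Lemma 2.1(iv), $x_n-z_n\to0$. This proves (a) and (b).

Finally, if (F1) holds and $Fx^*\ne0$, then $x^*$ is an isolated point of the convex set $\operatorname{Sol}(S)$, and hence its only point. The last assertion now follows from Theorem 3.2. □

**Remark 3.7** Theorem 3.6 is false with $\lambda_n=0$. Take $F=0$, $C=H=\ell^2$, $L=1$, $\gamma=2/3$ and $f=\frac14\sum_{i=1}^2\operatorname{dist}(\cdot,A_i)^2$. Then (1.1) iterates $\frac12(P_{A_1}+P_{A_2})$. By [20], there are intersecting closed convex sets $A_1,A_2$ and a starting point for which these iterates do not converge in norm.

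The last two examples show that neither the regularity assumption nor the constant $1/2$ in Theorem 3.2 can be dispensed with.

**Example 3.8** *A Lipschitz operator on $\mathbb R^3$ can violate (F1) and still be strongly tractable.*

Let $A\subset[0,1]$ be closed and nowhere dense, with Lebesgue measure $|A|=3/4$. Put

$$b(\xi)=2\,|A\cap(-\infty,\xi]|,\qquad Fx=x-b(\langle x,e_1\rangle)e_1.$$

The segment $[e_2,e_2+e_1]$ contains no zero of $F$. However, $\langle Fe_2,e_1\rangle=0$ and $\langle F(e_2+e_1),e_1\rangle=-1/2$. By Lemma 2.2(iii), (F1) fails.

Let $g(c)=b(\langle P_S(ce_1),e_1\rangle)-c$. If $g(c)=0$, then $P_S(ce_1)\in\operatorname{Sol}(S)$ by Lemma 2.1(i). The continuous function $g$ vanishes on no interval. Otherwise $b$ would be injective on some interval, which is impossible because $A$ is nowhere dense.

Define $g_n$ in the same way, with $S$ replaced by the set $C_n$ from the proof of Theorem 3.3. Since $C_n\downarrow S$, we have $P_{C_n}\to P_S$ and $g_n\to g$ pointwise. Also $g_n(-1)>0>g_n(2)$ for all $n$.

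Enumerate the triples $(\alpha,\alpha',j)$ with $\alpha<\alpha'$ rational and $j\ge1$ an integer. Call a triple *alive at time $n$* if $g_i(\alpha)>0>g_i(\alpha')$ whenever $j\le i\le n$. Set $J_0^n=[-1,2]$. Let $J^n_{l+1}=[\alpha,\alpha']$ come from the first triple alive at time $n$ whose interval lies in $J_l^n$ and has at most $2/3$ of its length. Such a triple exists, since $j>n$ is allowed. Let $\{c_n\}=\bigcap_lJ_l^n$, and output $P_{C_n}(c_ne_1)$.

Suppose that a triple stays alive forever. The middle third of its interval contains a rational point where $g\ne0$. One of the two resulting subintervals then also belongs to a triple that stays alive forever. Dead triples never revive. By induction on $l$, each $J_l^n$ is therefore eventually a fixed interval $[\alpha,\alpha']$ of a triple that stays alive forever, and $g(\alpha)\ge0\ge g(\alpha')$. So $c_n$ converges to a zero of $g$, and the outputs converge to a solution.

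**Example 3.9** *A monotone Lipschitz operator on $\mathbb R^3$ can violate (F1) and admit a method with success probability at least $1/2$ on every problem with bounded $C$.*

Let $\chi(x)=\|x-e_1\|+\|x+e_1\|-2$, $g(x)=\langle x,e_2\rangle+\chi(x)^2$ and $F=\nabla g$. We have $0\le\chi(x)\le2\min\|x\pm e_1\|$. So $g$ is convex and $C^1$, and its Hessian is bounded by $16$ away from $\pm e_1$. Thus $F$ is monotone and Lipschitz. On $\Sigma=[-e_1,e_1]$ we have $F=e_2$, so (F1) fails.

If $g$ is constant on a segment, then $\chi^2$ is affine there, which forces the convex function $\chi\geq0$ to be constant there. The positive level sets of $\chi$ are ellipsoids, so the segment lies in $\Sigma$. Hence $\operatorname{Sol}(S)=\operatorname{argmin}_Sg$ is either a single point or equal to $S\cap\Sigma$.

Toss a fair coin. On heads, run (1.1), which succeeds in the first case by Theorem 3.6(b). On tails, minimize $f$ over $C\cap\Sigma$, if this set is nonempty, by the gradient-projection method. This succeeds in the second case.

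## 4 Application

Tian and Huang applied Theorem 1.1 to the split feasibility problem of Censor and Elfving [21]. Its data are a bounded linear operator $B$ from $H$ to a Hilbert space $H_2$, and closed convex sets $C\subset H$ and $Q\subset H_2$. Its solution set is $\Gamma=C\cap B^{-1}(Q)$. When $\Gamma\ne\emptyset$, it is the set of minimizers over $C$ of

$$f(x)=\tfrac12\|Bx-P_QBx\|^2,$$

whose gradient $B^*(I-P_Q)B$ is $\|B\|^2$-Lipschitz. Our hard instances already belong to this class, so its extra structure does not admit any further monotone operators.

**Theorem 4.1** *Let $\dim H\ge3$, and let $F$ be monotone and Lipschitz.*

(a) *Suppose that (F1) and (F2) hold. For every split feasibility problem with $\operatorname{Sol}(\Gamma)\ne\emptyset$, the iteration (1.1), with a positive $L\ge\|B\|^2$ and parameters (3.7), converges strongly to the least-norm point of $\operatorname{Sol}(\Gamma)$.*

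(b) *Suppose that (F1) or (F2) fails. Let $H_2=H\times\mathbb R$ and $Bx=(x,0)$. There is a ball $C$ such that, for every $\pi>1/2$ and every method that knows $F,B,C$ and evaluates $P_Q$ exactly, some $Q$ with $\operatorname{Sol}(\Gamma)\ne\emptyset$ makes the probability of strong convergence to a point of $\operatorname{Sol}(\Gamma)$ less than $\pi$.*

*Proof* Part (a) is Theorem 3.6 with $S=\Gamma$. In part (b), $f$ is the function (3.1). Theorem 3.2 was proved for methods that query $P_Q$, and its instances satisfy $S=\{\phi=0\}=\Gamma$. □
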